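\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathsf T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}

\title{Gauss--Seidel with freely chosen equations, unknowns and step sizes can terminate in $n^{3/2+o(1)}$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step of the doubly stochastic block Gauss--Seidel algorithm corrects one of $t$ blocks of unknowns by using one of $s$ blocks of equations. We ask how few steps suffice when they are chosen in advance, with full knowledge of the $n\times n$ matrix but none of the right-hand side. For $s=t=n$ and every nonsingular matrix, we construct a sequence of $O(n^{3/2+\eps})$ steps, with real step sizes of either sign, that solves every system with this matrix in exact arithmetic. We prove that almost every matrix requires $n^{3/2}/10$ steps for this task. For partitions into equal blocks and matrix-valued step sizes, the number of steps needed for exact termination is $\max(s,t)\min(s,t)^{1/2+o(1)}$ for almost every matrix. For Gaussian matrices and scalar step sizes from a fixed finite set, we also prove a lower bound for halving the mean-square residual with a bounded iterate.
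\end{abstract}

\section{Introduction}

Many randomized algorithms for the linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{n\times n},\quad b\in\R^n,
\end{equation}
use only a small part of the system in each step. The randomized Kaczmarz algorithm \cite{SV} selects an equation, the randomized Gauss--Seidel algorithm \cite{LL} selects an unknown, and the doubly stochastic Gauss--Seidel (DSGS) algorithm \cite{RHRL} selects one of each. Du and Sun \cite{DS} joined these in the doubly stochastic block Gauss--Seidel (DSBGS) algorithm, which has $s$ row blocks and $t$ column blocks. For nonsingular $A$, their best contraction factor for the mean-square error is
\[
1-\frac{\sigma_n^2(A)}{t\beta\|A\|_F^2},\qquad \beta=\max_{\I,\J}\frac{\|A_{\I,\J}\|_2^2}{\|A_{\I,\J}\|_F^2}.
\]
With equal blocks we have $\beta\ge s/n$, so this factor is at least $1-1/(st)$. The bound thus needs order $st$ steps to gain a constant factor, which is order $n^2$ for DSGS. Han and Xie \cite{HX} added momentum and obtained an accelerated rate for the expected iterates. Du and Sun name variable step sizes and better sampling as topics for further study.

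In this paper, we remove all restrictions on these two choices and determine the exponent of the number of steps needed to reach the solution. One might expect the answer $n^2$ for DSGS. Each step has one parameter, and termination imposes $n^2$ equations. Moreover, $n$ steps read as much as one product with $A$, and Derezi\'nski, Epperly and Meyer \cite{DEM} proved that a solver without access to $A^\T$ needs $\lceil n/2\rceil$ such products to halve the residual. However, step sizes chosen with knowledge of $A$ carry information about $A$, and the exponent turns out to be $3/2$. We know of no earlier subquadratic construction or superlinear lower bound for this problem.

The exponent is that of the time--memory tradeoff for inverting a permutation, whose upper bound is due to Hellman \cite{Hel} and whose lower bound is due to Yao \cite{Yao}. Our lower bound for termination adapts Yao's compression argument to real parameters. Our construction starts from the idea, developed by Eberly et al.\ \cite{EGGSV}, of expressing $A^{-1}$ through block Krylov matrices and a block Hankel matrix. Evaluating such a formula uses auxiliary vectors, whereas a Gauss--Seidel step has no storage besides $x$ and can read $x$ only through a residual. Most of our work goes into this difficulty. The tools are displacement rank \cite{KKM}, Toom's multiplication of polynomials \cite{Toom}, and products of transvections in the spirit of Ben-Or and Cleve \cite{BC}.

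{\it Main contributions}. We consider equal blocks and allow matrix-valued step sizes, which are scalars when $s=t=n$. If the leading principal minors of $A$ are nonzero, then $O(\max(s,t)\min(s,t)^{1/2+\eps})$ steps give exact termination for all right-hand sides; for $s=t=n$, nonsingularity of $A$ is enough (see Theorem \ref{upper}). Almost every $A$ requires $\frac1{10}\max(s,t)\min(s,t)^{1/2}$ steps (see Theorem \ref{lower}). We also give a lower bound at constant accuracy for Gaussian $A$, a bounded final iterate, and DSBGS steps with step sizes from a fixed finite set (see Theorem \ref{gauss}). We assume exact arithmetic and do not count the work of finding the steps.

{\it Organization of this paper}. Section 2 defines the algorithm and proves the upper bound. Section 3 contains the two lower bounds. Section 4 lists what remains open.

{\it Notation}. We write $A_{\I,\J}$, $A_{\I,:}$ and $A_{:,\J}$ for submatrices, $\sigma_n(A)$ for the smallest singular value, $I$ for an identity matrix, and $\langle X,Y\rangle=\tr(X^\T Y)$. The letter $C$ denotes an absolute constant whose value may change. Throughout, $n=s\ell=t\tau$. The row blocks $\I_1,\dots,\I_s$ consist of $\ell$ consecutive indices each, and the column blocks $\J_1,\dots,\J_t$ of $\tau$ consecutive indices each.

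\section{A scheduled block Gauss--Seidel algorithm}

A {\it schedule} of length $N$ is a list of $N$ triples $(\I,\J,\Gamma)$, each consisting of a row block, a column block and a matrix $\Gamma\in\R^{\tau\times\ell}$. It may depend on $A$, but not on $b$ or $x^0$.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} A scheduled block Gauss--Seidel algorithm\\
\midrule
\quad Given a schedule of length $N$ and $x^0\in\R^n$\\
\quad {\bf for} $k=1,\dots,N$ {\bf do}\\
\qquad Take the $k$th triple $(\I,\J,\Gamma)$\\
\qquad Set $x^k=x^{k-1}-I_{:,\J}\,\Gamma\,(A_{\I,:}x^{k-1}-b_\I)$\\
\bottomrule
\end{tabular}
\end{center}

Two special cases relate Algorithm 1 to the earlier work.
\begin{itemize}
\item A DSBGS step with step size $\alpha$ has $\Gamma=\alpha(A_{\I,\J})^\T/\|A_{\I,\J}\|_F^2$.
\item If $s=t=n$ and $A$ has no zero entry, then every step is a DSGS step, with the real step size $\alpha=\Gamma A_{i,j}$.
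\end{itemize}

A step multiplies the residual by the {\it step matrix} $I-A_{:,\J}\Gamma(I_{:,\I})^\T$. The inverse of a nonsingular step matrix is again a step matrix. A schedule {\it terminates} if the product of its step matrices is zero. For nonsingular $A$, this means that $x^N$ solves \eqref{sys} for all $b$ and $x^0$. Let $N_{s,t}(A)$ be the least length of a terminating schedule. Conjugating the product by $A$ and transposing it gives
\begin{equation}\label{dual}
N_{s,t}(A)=N_{t,s}(A^\T).
\end{equation}

We will often pass from a submatrix to the whole matrix. Let $E$ consist of columns of $I$, and let $A'=E^\T AE$ be nonsingular. The {\it lifting} map
\begin{equation}\label{lift}
I+A'W\ \longmapsto\ I+AEWE^\T
\end{equation}
preserves products and determinants. The lift $M$ of $M'$ satisfies $E^\T M=M'E^\T$. If $E$ selects whole blocks, then step matrices for $A'$ lift to step matrices for $A$.

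\subsection{The quadratic construction}

Consider a partition of the indices into $u$ consecutive blocks of equal size, and let $E_a$ consist of the columns of $I$ in block $a$. A {\it column operation} is a matrix $I+XE_a^\T$ that is either nonsingular or equal to $I-E_aE_a^\T$.

\begin{lemma}\label{columns}
A matrix $K$ that is nonsingular or zero is a product of at most $2u$ column operations.
\end{lemma}
\begin{proof}
We have $0=\prod_a(I-E_aE_a^\T)$. For nonsingular $K$, write $K=(I+\delta K)(K^{-1}+\delta I)^{-1}$. For all but finitely many $\delta$, both $I+\delta K$ and $K^{-1}+\delta I$ have nonzero leading principal minors. Let $M$ be either matrix, and let $\Pi_a$ be the coordinate projector onto the first $a$ blocks. Then $M_a=I+(M-I)\Pi_a$ is nonsingular, and $M$ is the product of the column operations
\begin{equation}\label{factor}
M_{a-1}^{-1}M_a=I+M_{a-1}^{-1}(M-I)E_aE_a^\T,\qquad a=1,\dots,u.
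\end{equation}
Their inverses are column operations too.
\end{proof}

\begin{lemma}\label{split}
If $I+(X_1+\dots+X_c)Y$ is nonsingular, then it is a product of $2c$ matrices of the form $I+X_aKY$.
\end{lemma}
\begin{proof}
Let $S_0=0,S_1,\dots,S_{2c}$ be the partial sums of the list
\[
\theta X_1,\dots,\theta X_c,\ (1-\theta)X_1,\dots,(1-\theta)X_c .
\]
The polynomial $\det(I+YS_\nu)$ in $\theta$ is nonzero at $\theta=0$ if $\nu\le c$, and at $\theta=1$ if $\nu\ge c$. Choose $\theta$ so that none of these determinants vanishes. Then
\[
I+S_\nu Y=\bigl(I+(S_\nu-S_{\nu-1})(I+YS_{\nu-1})^{-1}Y\bigr)(I+S_{\nu-1}Y).\qedhere
\]
\end{proof}

Until \S\ref{sec:upper}, we assume that $s=t$ and that all leading principal minors of $A$ are nonzero. Put $A_{11}=A_{\I_1,\J_1}$. A step matrix is {\it regular} if it is nonsingular or equal to
\[
S_*=I-A_{:,\J_1}A_{11}^{-1}(I_{:,\I_1})^\T .
\]
Lifting from a leading submatrix preserves regularity.

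\begin{lemma}\label{quadratic}
Every column operation for the partition $\J_1,\dots,\J_t$ is a product of $O(t)$ regular step matrices. Every matrix that is nonsingular or zero is a product of $O(t^2)$ regular step matrices.
\end{lemma}
\begin{proof}
For a nonsingular $I+XE_a^\T$, write $X=\sum_jA_{:,\J_j}(A^{-1}X)_{\J_j,:}$ and apply Lemma \ref{split}. Next,
\[
I-E_1E_1^\T=S_*\bigl(I+(A_{:,\J_1}A_{11}^{-1}-E_1)E_1^\T\bigr),
\]
and the second factor is unipotent. For $a>1$, the product $(I+E_aE_1^\T)(I-E_1E_a^\T)(I+E_aE_1^\T)$ is a signed exchange of blocks $1$ and $a$. It conjugates $I-E_1E_1^\T$ to $I-E_aE_a^\T$. This proves the first claim, and Lemma \ref{columns} gives the second.
\end{proof}

\subsection{The reduction to a block Toeplitz matrix}

Suppose that $t=qd$, and put $p=q\tau$, so that $n=dp$. In this subsection and the next, blocks have size $p$ and are numbered $0,\dots,d-1$. We let $E_j$ select block $j$, and put $B=AE_0$. The following lemma plays the role of the efficient block projections of \cite{EGGSV}.

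\begin{lemma}\label{krylov}
There is a nonsingular product $G$ of at most $2t$ step matrices such that, in the block Toeplitz matrix
\[
H=\bigl(E_0^\T G^{\,i-j}B\bigr)_{0\le i,j<d},
\]
every square submatrix formed by consecutive block rows and consecutive block columns is nonsingular.
\end{lemma}
\begin{proof}
Let $G(\gamma)$ be the product, in a fixed order, of the step matrices $I+\gamma_{ij}A_{:,\J_i}(I_{:,\I_j})^\T$ with $|i-j|=q$, where the $\gamma_{ij}$ are scalars. We have $G(0)=I$. The finitely many determinants in question are rational functions of $\gamma$, so it suffices to show that none of them vanishes identically.

Such a determinant has the form $\det(E_0^\T G^{e+i-j}B)_{0\le i,j<m}$. Set to zero all $\gamma_{ij}$ that involve indices beyond the first $mp$. By \eqref{lift}, this replaces $A$ by its leading submatrix of order $mp$. We may therefore assume $m=d$. The matrix then equals $VG^eU_0$, where
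\[
V=\begin{bmatrix}E_0^\T\\ \vdots\\ E_0^\T G^{d-1}\end{bmatrix},\qquad U_0=[B,G^{-1}B,\dots,G^{1-d}B].
\]
It suffices to show separately that $\det U_0$ and $\det V$ do not vanish identically.

As $\theta\to0$, we have $(G(\theta\gamma)-I)/\theta\to AW$, where $W=\sum\gamma_{ij}I_{:,\J_i}(I_{:,\I_j})^\T$. The rank of a block Krylov matrix is unchanged when its generator is shifted or multiplied by a nonzero scalar. So for $U_0$ it is enough to find $W$ for which
\[
\mathcal K_i=\ran[E_0,WAE_0,\dots,(WA)^{i-1}E_0]
\]
satisfies $\mathcal K_d=\R^n$. For $V$ we need the same statement with $A^\T$ and $W^\T$ in place of $A$ and $W$.

Take $W=\sum_{i=1}^{d-1}\delta^iE_iE_{i-1}^\T$. We show by induction that $\mathcal K_i$ has a basis tending to $[E_0,\dots,E_{i-1}]$ as $\delta\to0$. This is clear for $i=1$. Suppose it holds for some $i<d$. The leading minor of $A$ of order $ip$ is nonzero, so $A\mathcal K_i$ has a basis with block columns
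\[
E_j+\sum_{l\ge i}E_lY_{lj},\qquad 0\le j<i,
\]
where the $Y_{lj}$ are bounded. Multiplying the $j$th of these by $\delta^{-j-1}W$ gives $E_{j+1}+O(\delta)$. Since $\mathcal K_{i+1}=\ran E_0+WA\mathcal K_i$, the induction is complete.
\end{proof}

Fix such a $G$. The matrix $V$ is nonsingular because $H=VU_0$, and
\begin{equation}\label{conj}
V\,G^{-j}(I+BKE_0^\T)G^{j}\,V^{-1}=I+HE_jKE_j^\T .
\end{equation}
Let $H_m$ be the leading $m\times m$ block submatrix of $H$. We call the right-hand side of \eqref{conj} a {\it move at position $j$} if $I+H_1K$ is nonsingular or zero. A {\it word} is a sequence of moves, at positions $j_1,\dots,j_L$ say. Its {\it cost} is
\[
L+\sum_{\nu=0}^{L}|j_{\nu+1}-j_\nu|,\qquad j_0=j_{L+1}=0 .
\]
The cost of a matrix is the least cost of a word whose product is that matrix. Cost is subadditive under multiplication and unchanged under inversion.

By Lemma \ref{quadratic} and lifting, each $I+BKE_0^\T$ in a move is a product of $O(q^2)$ regular step matrices. The powers of $G$ in \eqref{conj} telescope along a word. Hence
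\begin{equation}\label{translate}
\begin{gathered}
\text{a word of cost $\kappa$ with product $0$ gives a terminating}\\
\text{schedule of $O(\kappa(t+q^2))$ regular steps.}
\end{gathered}
\end{equation}

\subsection{The almost linear cost of words}

Let $Z$ be the block down-shift matrix, of whichever order fits. For a possibly rectangular block matrix $X$, define
\[
\varrho(X)=1+\rank(ZX-XZ)/p .
\]
This is a normalized displacement rank \cite{KKM}. Directly from the definition,
\[
\varrho(X+Y),\ \varrho(XY)\le\varrho(X)+\varrho(Y),\qquad \varrho(X^{-1})=\varrho(X).
\]
If $X$ is block Toeplitz, then $\varrho(X)\le3$, because $ZX-XZ$ vanishes outside one block row and one block column. Matrices that select consecutive blocks are block Toeplitz. Consequently, a formula with a bounded number of sums, products and inverses in $X$ and block Toeplitz matrices has $\varrho\le C\varrho(X)$. We use this fact without further comment.

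Define
\[
T(m)=\sup_K\frac{\text{cost of $K$, with $H_m$ in place of $H$}}{\varrho(K)},\qquad \widehat T(m)=T(m)+d,
\]
where $K$ ranges over the matrices of order $mp$ that are nonsingular or zero. Clearly $T(1)\le1$.

For an interval of $m$ consecutive positions, let $E$ select its blocks, and put
\[
U=HEH_m^{-1},\qquad P=UE^\T,\qquad \langle K\rangle=I+U(K-I)E^\T .
\]
Then $E^\T U=I$ and $E^\T(I-P)=0$. Since $H$ is block Toeplitz, $E^\T HE=H_m$, and $\langle K\rangle$ is the lift of $K$. Shifting a word to the interval adds at most $2d$ to its cost. So for $K$ nonsingular or zero, $\langle K\rangle$ has cost at most $2\varrho(K)\widehat T(m)$.

Now fix a starting position. For $X$ with $d\times m$ blocks, use the interval of length $m$ that starts there, and define
\[
\sigma(X)=I+(I-P)HXE^\T,\qquad c(X)=\text{cost of }\sigma(X).
\]
Only lengths for which the interval fits will occur. The interval serves as a register, and the following lemma allows us to compute with it.

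\begin{lemma}\label{rules}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $c(X+Y)\le c(X)+c(Y)$.
\item[(b)] If $K$ has $m_1\times m_2$ blocks, then
\[
c(XK)\le2c(X)+C(\varrho(X)+\varrho(K))\,\widehat T(\max(m_1,m_2)).
\]
\item[(c)] If $E'$ selects any $m$ consecutive blocks, then $c(E')\le C\widehat T(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sigma(X)\sigma(Y)=\sigma(X+Y)$.

(b) For nonsingular square $K$, we have $\langle K\rangle^{-1}\sigma(X)\langle K\rangle=\sigma(XK)$. Any square $K$ is a sum $(K-\lambda I)+\lambda I$ of two nonsingular matrices. With (a), this proves the case $m_1=m_2$.

To change the length, let $m'<m$ and let $X$ have $m'$ block columns. Let $P'$ belong to the shorter interval, and let $\Phi=[I\ \ 0]$ have $m'\times m$ blocks. Then $PP'=P'P=P'$ and $\Phi E^\T(I-P')=0$. Multiplying out gives
\[
\sigma(X)=\sigma(X\Phi)\,\bigl\langle I+E^\T(I-P')HX\Phi\bigr\rangle .
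\]
The last factor is the lift of a unipotent matrix. So each of $c(X)$ and $c(X\Phi)$ exceeds the other by at most $C\varrho(X)\widehat T(m)$. If $m_1<m_2$, apply the square case to $XK=(X\Phi)(\Phi^\T K)$. If $m_1>m_2$, apply it to $X(K\Phi)$ and then remove $\Phi$.

(c) Write $F=E^\T$, $F'=E'^\T$ and $U'=HE'H_m^{-1}$. By Lemma \ref{krylov}, $S=FU'$ and $S'=F'U$ are nonsingular. For small $\delta>0$, put
\[
K=-\delta\bigl((2+\delta)I+\delta S'S\bigr)^{-1},\qquad g_0=I+UF,\qquad g=(I+\delta U'F')\,g_0\,(I+U'KF').
\]
The three factors of $g$ are lifts, from the two intervals, of nonsingular matrices with $\varrho\le C$. Thus $g_0$ and $g$ have cost at most $C\widehat T(m)$.

In the product $Fg$, the coefficient of $F'$ is $S\bigl(\delta I+((2+\delta)I+\delta S'S)K\bigr)=0$. In $gU$, the coefficient of $U'$ is $\bigl(2\delta I+((1+\delta)I+\delta S'S)K\bigr)S'$. Therefore
\[
Fg=DF,\qquad (I-P)gU=(I-P)U'Y,
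\]
where $D=2I+\delta SS'$ and $Y=(\delta I-K)S'=\frac32\delta S'+O(\delta^2)$. Both $D$ and $Y$ are nonsingular for small $\delta$.

With respect to $\ran U\oplus\ker F$, the matrix $g$ is block lower triangular and $g_0=\operatorname{diag}(2I,I)$. Conjugation by $g_0$ doubles the off-diagonal block of $g$, so
\[
g_0^{-1}gg_0g^{-1}=I+(I-P)U'YD^{-1}F=\sigma(E'H_m^{-1}YD^{-1}).
\]
Now remove the nonsingular factor $H_m^{-1}YD^{-1}$ by (b).
\end{proof}

Identify a block vector with the vector polynomial in $z$ that has its blocks as coefficients. For a polynomial $f$ with $p\times p$ matrix coefficients, let $L_m(f)$ be the matrix of $x\mapsto fx\bmod z^d$ on polynomials of degree less than $m$. It is block Toeplitz, with $d\times m$ blocks.

\begin{lemma}\label{assemble}
Let $d=um$. Let $c^*$ be the supremum of $c(L_m(f))$ over all $f$ and the starting positions $0,m,\dots,d-m$. Then
\[
T(d)\le Cu\bigl(\widehat T(m)+c^*\bigr).
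\]
In particular, $T(d)\le Cd^3$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{columns} to $K$, with the $u$ intervals of length $m$ as blocks. By \eqref{factor}, each resulting operation $I+XE^\T$ has $\varrho(X)\le C\varrho(K)$. It factors as
\[
I+XE^\T=\langle I+E^\T X\rangle\,\sigma(Y),\qquad Y=H^{-1}X,
\]
and $I+E^\T X$ is nonsingular or zero. The matrix
\[
\Delta=Y-ZYZ^\T=(YZ-ZY)Z^\T+Y(I-ZZ^\T)
\]
has rank at most $p\varrho(Y)$. It is therefore a sum of $\lceil\varrho(Y)\rceil$ products of a block column and a block row. Substitute this into $Y=\sum_{j<m}Z^j\Delta(Z^\T)^j$. We find that $Y$ is a sum of $\lceil\varrho(Y)\rceil$ matrices $L_m(f)R$, where each $R$ is square and block Toeplitz. Lemma \ref{rules} gives $c(Y)\le C\varrho(K)(c^*+\widehat T(m))$, which proves the first claim.

For $m=1$, we have $L_1(f)=\sum_{j<d}E_jf_j$, so Lemma \ref{rules} gives $c^*\le Cd^2$. This proves the second claim.
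\end{proof}

In Lemma \ref{linear}, we use fast polynomial multiplication to show that $c^*$ is comparable to the inductive bound for $T(m)$, by a factor that does not depend on $u$.

\begin{lemma}\label{linear}
For every $\eps\in(0,1]$ there is $\Lambda$, depending only on $\eps$, such that $T(d)\le\Lambda d^{1+\eps}$ whenever $d$ is a power of two.
\end{lemma}
\begin{proof}
Let $r$ be a power of two with $r^\eps\ge8$. Let $u=2^h$, where $h\ge1$ will be fixed at the end. Define $h'$ by $2^{h'}=(2r)^h$, and put $d_0=ur^{h+h'}$. Choose $\Lambda\ge d_0$ so large that the claim holds for $d<d_0$. This is possible by Lemma \ref{assemble}.

Let $d\ge d_0$ and $m=d/u$. Each $H_\mu$ has the property in Lemma \ref{krylov}, so induction gives
\begin{equation}\label{ind}
\widehat T(\mu)\le2\Lambda\mu^{1+\eps}\qquad\text{for powers of two }\mu\text{ with }d/d_0\le\mu\le m .
\end{equation}
All lengths used below lie in this range.

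Fix one of the starting positions $0,m,\dots,d-m$. Let $\psi(\mu,w)$ be the supremum of $c(L_\mu(g))/(\Lambda\mu^{1+\eps})$ over scalar polynomials $g$ with at most $w$ nonzero terms. Let $\phi(\mu,w)$ be the same supremum over the polynomials
\begin{equation}\label{class}
f=\sum_{a=1}^ug_af_a,
\end{equation}
where each $g_a$ is scalar with at most $w$ nonzero terms, and each $f_a$ is a matrix polynomial of degree less than $\mu$. We claim that
\begin{align}
\psi(\mu,w)&\le Cw,\label{r1}\\
\psi(\mu,w)&\le\tfrac12\psi(\mu/r,w)+Cr,\label{r2}\\
\phi(\mu,w)&\le Cu\bigl(\psi(2\mu,w)+1\bigr),\label{r3}\\
\phi(\mu,w)&\le\tfrac12\phi(\mu/r,2rw)+Cr.\label{r4}
\end{align}
Each follows by applying Lemma \ref{rules} and \eqref{ind} to an identity whose factors are all block Toeplitz.

For \eqref{r1}, note that $L_\mu(\theta z^j)$ is a selector of $\mu$ consecutive blocks, multiplied on the right by $\theta$ times a power of $Z$.

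For \eqref{r2}, let $R_j$ select the $j$th group of $\mu/r$ coefficients, for $0\le j<r$. Then
\[
L_\mu(g)=\sum_{j<r}L_{\mu/r}(z^{j\mu/r}g)R_j .
\]
The resulting coefficient of $\psi(\mu/r,w)$ is $2r\cdot r^{-1-\eps}\le\frac12$.

For \eqref{r3}, write $L_\mu(f)=\sum_aL_{2\mu}(g_a)Q_a$, where $Q_a$ is the $2\mu\times\mu$ block matrix of multiplication by $f_a$.

For \eqref{r4}, we use Toom's method. Put $y=z^{\mu/r}$, and expand $f_a=\sum_{i<r}y^if_{a,i}$ and $x=\sum_{j<r}y^jx_j$, with coefficients of degree less than $\mu/r$. Regarded as a polynomial in an independent variable $y$, the product of these expansions has degree at most $2r-2$. Let $\lambda_\omega$ be the Lagrange polynomials for the nodes $\omega=1,\dots,2r-1$. Interpolation gives
\[
L_\mu(f)=\sum_{\omega=1}^{2r-1}L_{\mu/r}(f^\omega)\sum_{j<r}\omega^jR_j,\qquad
f^\omega=\sum_{a=1}^u g_a\,\lambda_\omega(z^{\mu/r})\sum_{i<r}\omega^if_{a,i}.
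\]
Each $f^\omega$ has the form \eqref{class} with parameters $\mu/r$ and $2rw$. The resulting coefficient of $\phi(\mu/r,2rw)$ is $2(2r-1)r^{-1-\eps}\le\frac12$.

Now put $w=(2r)^h=2^{h'}$. Applying \eqref{r2} $h'$ times and then \eqref{r1} gives $\psi(2m/r^h,w)\le Cr$. Applying \eqref{r4} $h$ times and then \eqref{r3} gives
\[
\phi(m,1)\le2^{-h}Cu\bigl(\psi(2m/r^h,w)+1\bigr)+Cr\le Cr .
\]
Every $f$ of degree less than $d$ has the form \eqref{class} with $\mu=m$ and $g_a=z^{(a-1)m}$. Hence $c^*\le Cr\Lambda m^{1+\eps}$, and Lemma \ref{assemble} yields
\[
T(d)\le Cr\,u^{-\eps}\Lambda d^{1+\eps}.
\]
The constant $C$ is absolute. We fix $h$ so that $Cru^{-\eps}\le1$, which closes the induction.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

We now return to general $s$ and $t$. In Theorem \ref{upper}, we balance the number of positions against the price of a move.

\begin{theorem}\label{upper}
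For every $\eps\in(0,1]$ there is $C_\eps$ with the following property. If all leading principal minors of $A\in\R^{n\times n}$ are nonzero, then
\[
N_{s,t}(A)\le C_\eps\max(s,t)\min(s,t)^{1/2+\eps}.
\]
Moreover, $N_{n,n}(A)\le C_\eps n^{3/2+\eps}$ for every nonsingular $A$.
\end{theorem}
\begin{proof}
First let $s=t$. Choose a power of two $d$ with $\sqrt t/2<d\le\sqrt t$, and put $q=\lfloor t/d\rfloor\le2\sqrt t$. Consider the leading submatrix of order $qd\tau$. Since $\varrho(0)=1$, Lemma \ref{linear} and \eqref{translate} give it a terminating schedule of
\[
O\bigl(\Lambda d^{1+\eps}(t+q^2)\bigr)=O(\Lambda t^{3/2+\eps})
\]
regular steps. Lifted to $A$, this schedule annihilates the first $qd$ residual blocks of size $\tau$. Fewer than $d$ blocks remain. By Lemma \ref{quadratic}, each of them can be set to zero in $O(t)$ regular steps without changing the others. This proves the case $s=t$.

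Next let $s>t$. Construct the schedule just described, using blocks of size $\tau$ on both sides. Each of its row blocks meets at most $c\le\tau/\ell+2\le3s/t$ of the actual row blocks. By the transpose of Lemma \ref{split}, each of its nonsingular steps is a product of $2c$ actual steps. For the singular step, write $S_*=I-UF$, where $F=(I_{:,\J_1})^\T$ and $FU=I$. Let $D_1,\dots,D_c$ be the coordinate projectors of $\R^\tau$ onto the pieces of $\J_1$ cut out by the row blocks. Then $S_*=\prod_a(I-UD_aF)$, a product of $c$ actual steps. The total is $O(\Lambda s\,t^{1/2+\eps})$.

The case $s<t$ follows from \eqref{dual}. Finally, the rows of any nonsingular matrix can be ordered so that its leading principal minors are nonzero, and reordering does not change $N_{n,n}$.
\end{proof}

\begin{remark}
If $A$ has no zero entry, the schedule for $s=t=n$ consists of DSGS steps with variable real step sizes. It uses only $O(n^{3/2+\eps})$ of the $n^2$ possible pairs of an equation and an unknown, and its length bound does not depend on the condition number.
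\end{remark}

\begin{remark}
For a consistent rectangular system of rank $r$, apply the theorem to a nonsingular $r\times r$ submatrix. Then $O(r^{3/2+\eps})$ single-entry steps make the whole residual zero.
\end{remark}

\section{Lower bounds}

Both proofs in this section count {\it queries}. A query is a pair $(i,v)$, and its answer is the number $A_{i,:}v$. A step of Algorithm 1 makes $\ell$ queries.

\subsection{The lower bound for exact termination}

In Theorem \ref{lower}, we show that the exponents in Theorem \ref{upper} cannot be reduced. No assumption is made on the size or the precision of the step sizes.

\begin{theorem}\label{lower}
For Lebesgue almost every $A\in\R^{n\times n}$,
\[
N_{s,t}(A)\ge\tfrac1{10}\max(s,t)\min(s,t)^{1/2}.
\]
\end{theorem}
\begin{proof}
Fix $N$ and the sequence of blocks. Suppose that, for a set of nonsingular $A$ of positive measure, some $\Gamma=(\Gamma_1,\dots,\Gamma_N)\in\R^{N\ell\tau}$ gives termination. We show that $N\ge s\sqrt t/10$. This suffices, by \eqref{dual} and because there are only countably many sequences of blocks.

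{\it Step 1: one schedule solves many matrices.} We use four standard facts \cite{BCR}. Projections of semialgebraic sets are semialgebraic. A semialgebraic set of positive measure has an interior point. A surjective semialgebraic map has a semialgebraic section. A semialgebraic map on a nonempty open set is smooth on a smaller nonempty open set.

These facts give a smooth terminating choice $A\mapsto\Gamma(A)$ on an open set, and we may assume that its derivative has constant rank. A level set is then a smooth manifold $\mathcal F$ of codimension at most $N\ell\tau$. One fixed schedule terminates for all $A\in\mathcal F$.

{\it Step 2: several right-hand sides.} Put $Q=N\ell$. Each step matrix differs from $I$ by rank at most $\ell$, so $Q\ge n$. Put $q=\lfloor n^2/(12Q)\rfloor$. If $q=0$, then $N>st/12$ and $N\ge s$, so $N^2\ge s^2t/12$ and we are done. Assume $q\ge1$.

Run the schedule from $x^0=0$ for right-hand sides $b_1,\dots,b_q$ in turn. At the end of run $j$, also query every row at the result $x_j=A^{-1}b_j$. Number all the queries consecutively as $(i_\nu,v_\nu)$. Each $v_\nu$ is an affine function of the earlier answers, with coefficients that do not depend on $A\in\mathcal F$.

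Let $S_i^\nu$ be the span of the vectors queried in row $i$ up to time $\nu$. Call a row {\it light} if it is queried at most $3Q/n$ times per run. At least $n/2$ rows are light, and $\dim S_i^\nu\le n/4$ for each light row.

We choose the $b_j$ successively, shrinking $\mathcal F$ to nonempty open subsets as we go. Before run $j$, choose $b_j$ so that, at one point of $\mathcal F$, the vector $x_j$ lies in none of the current spaces $S_i^\nu$ with $i$ light. These spaces have constant dimension by the previous shrinking, so the property persists nearby. Then shrink $\mathcal F$ so that all $S_i^\nu$ and $S_i^\nu+\R x_j$ arising in run $j$ have constant dimension.

{\it Step 3: each run uses up $n/4$ of the codimension.} Fix $A$ in the final $\mathcal F$, and let $\mathcal T$ be the tangent space there. For a subspace $\mathcal L\subseteq\R^{n\times n}$, put
\[
\delta(\mathcal L)=\dim\mathcal L-\dim(\mathcal L\cap\mathcal T).
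\]
This is monotone in $\mathcal L$ and lies between $0$ and $N\ell\tau$. Define
\[
\mathcal L_\nu=\{X:\ X_{i_\mu,:}v_\mu=0\ \text{for all }\mu\le\nu\}.
\]
Differentiate along $X\in\mathcal L_\nu\cap\mathcal T$. The derivative of the $\mu$th answer is $X_{i_\mu,:}v_\mu+A_{i_\mu,:}\dot v_\mu$. By induction, the first $\nu$ answers have zero derivative, and $\dot v_\mu=0$ for $\mu\le\nu+1$.

In run $j$, let $\nu+1$ be the first time at which $x_j\in S_i^{\nu+1}$ for some light row $i$. Such a time exists because of the added queries. The dimensions are constant, so near $A$ the vector $x_j$ is a combination, with smooth coefficients, of those $v_\mu$ with $\mu\le\nu+1$ and $i_\mu=i$. Differentiating along $X\in\mathcal L_\nu\cap\mathcal T$ gives
\[
-A^{-1}Xx_j\in S_i^{\nu+1}.
\]
So the map $X\mapsto Xx_j$ has rank at most $n/4$ on $\mathcal L_\nu\cap\mathcal T$. On $\mathcal L_\nu$ it has rank at least $n/2$, since $x_j\notin S_{i'}^\nu$ for every light row $i'$. Its kernel $\mathcal L'$ in $\mathcal L_\nu$ therefore satisfies
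\[
\delta(\mathcal L')\le\delta(\mathcal L_\nu)-n/4 .
\]
The space $\mathcal L_\mu$ at the end of the run is contained in $\mathcal L'$. Thus each run lowers $\delta$ by at least $n/4$, and
\[
N\ell\tau\ge\frac{qn}4\ge\frac{n^3}{96N\ell}.
\]
This says that $N^2\ge s^2t/96$.
\end{proof}

\begin{remark}
The theorem applies to every realization of DSBGS, for any sampling rule and any step sizes that do not depend on $b$ and $x^0$. Hard matrices exist with condition number arbitrarily close to one. With Theorem \ref{upper}, we obtain $N_{s,t}(A)=\max(s,t)\min(s,t)^{1/2+o(1)}$ for almost every $A$, where $o(1)$ refers to $\min(s,t)\to\infty$.
\end{remark}

\subsection{The lower bound for halving the residual}

Theorem \ref{lower} concerns exact solutions. In Theorem \ref{gauss}, we treat constant accuracy, for step sizes from a finite set such as the floating-point numbers of a given format. The blocks and step sizes may still be chosen after seeing $A$.

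\begin{theorem}\label{gauss}
Let $n\ge2$. Fix a nonempty finite set $\Omega\subset\R$ with $L:=\log(2n^2|\Omega|)\le n$, and let $A$ have independent standard normal entries. With probability at least $1-n^{-3}$, every schedule of $N\ge1$ DSBGS steps with step sizes in $\Omega$ satisfies
\begin{equation}\label{robust}
\Ex\|Ax^N-b\|_2^2\ \ge\ n-22\Bigl(N\bigl(\ell\tau+\sqrt{n\ell L}\bigr)\,\Ex\|x^N\|_2^2\Bigr)^{1/2}.
\end{equation}
Here $x^0=0$, and the expectations are over a standard normal $b$. In particular, if $\Ex\|Ax^N-b\|_2^2\le n/2$ and $\Ex\|x^N\|_2^2\le D$, then
\[
N\ge\frac1{4000D}\min\Bigl\{st,\ \frac{n^{3/2}}{\sqrt{\ell L}}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Write $x^N=Wb$. Then $\Ex\|x^N\|_2^2=\|W\|_F^2$ and $\Ex\|Ax^N-b\|_2^2\ge n-2\tr(AW)$, so we must bound $\tr(AW)$.

Fix the blocks and step sizes. Put $\lambda=3NL$ and $q=\lceil\sqrt{nL/\ell}\,\rceil$, so that $q\le n$ and $q\le2\sqrt{nL/\ell}$. Take an orthogonal matrix with entries of modulus at most $\sqrt{2/n}$, such as the discrete cosine transform. Divide its columns into $\lceil n/q\rceil$ groups of at most $q$ columns each, and let $B$ be one group.

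The matrix $X=WB$ is determined by at most $Q=N\ell(\tau+q)$ adaptive queries: at most $N\ell\tau$ for the selected entries of $A$, and $N\ell$ for each column of $B$. Orthonormalize the queries within each row, discarding redundant ones. The resulting answers $\xi_\nu=A_{i_\nu,:}v_\nu$ are standard normal given the earlier answers. Given all the answers, $A$ is Gaussian with mean $\sum_\nu\xi_\nu I_{:,i_\nu}v_\nu^\T$ and covariance at most $I$. So the conditional mean of $A^\T B$ is
\[
Y=\sum_\nu\xi_\nu z_\nu,\qquad z_\nu=v_\nu B_{i_\nu,:}.
\]

Regard the $z_\nu$ as vectors, and put $V=\sum_\nu z_\nu z_\nu^\T$. The $z_\nu$ are images of orthonormal matrices under a linear map of norm one, so $V\preceq I$. Also $\tr V\le2qQ/n$. For every fixed $y$, the variable $\exp(y^\T Y-\frac12y^\T Vy)$ has mean one. Following the method of mixtures \cite{PKL}, average it over a standard normal $y$. The average is
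\[
\det(I+V)^{-1/2}\exp\bigl(\tfrac12Y^\T(I+V)^{-1}Y\bigr)\ge\exp\bigl(\tfrac14\|Y\|_F^2-\tfrac12\tr V\bigr).
\]
By Markov's inequality, $\|Y\|_F^2\le4\lambda+4qQ/n$ except with probability $e^{-\lambda}$.

Given the answers, $\langle A^\T B-Y,X\rangle$ is a centered Gaussian with variance at most $\|X\|_F^2$. It exceeds $\sqrt{2\lambda}\|X\|_F$ with probability at most $e^{-\lambda}$. Hence, except with probability $2e^{-\lambda}$,
\[
\langle A^\T B,WB\rangle\le\|WB\|_F\sqrt{12\lambda+8qQ/n}.
\]
Sum over the at most $2n/q$ groups and apply the Cauchy--Schwarz inequality:
\[
\tr(AW)\le\|W\|_F\sqrt{24n\lambda/q+16Q}\le\|W\|_F\sqrt{N\bigl(16\ell\tau+104\sqrt{n\ell L}\bigr)}.
\]
This gives \eqref{robust}. There are at most $(n^2|\Omega|)^N$ choices of blocks and step sizes of length $N$. The total probability of failure is therefore at most
\[
\sum_{N\ge1}2n\,(n^2|\Omega|)^Ne^{-3NL}\le n^{-3}.
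\]
The last assertion follows by rearranging \eqref{robust}.
\end{proof}

\begin{remark}
The natural scale for $D$ is a constant. The single Landweber step $x^1=A^\T b/(2n)$ gives, asymptotically, $\Ex\|x^1\|_2^2\sim1/4$ and $\Ex\|Ax^1-b\|_2^2\sim n/2$. To do as well, DSGS needs order $n^{3/2}/\sqrt L$ steps. When $\ell\tau^2\ge nL$, DSBGS needs order $st$ steps. By Jensen's inequality, \eqref{robust} also holds for random schedules of length $N$ that are independent of $b$, and hence for any such sampling strategy.
\end{remark}

\section{Concluding remarks}

We have determined the exponent of the finite termination complexity of Gauss--Seidel steps that pair equations and unknowns freely. For almost every matrix, partitioning the second side of the matrix into $\min(s,t)$ blocks costs a factor $\min(s,t)^{1/2+o(1)}$ when matrix-valued step sizes are allowed.

The construction is not a practical solver. The constant $C_\eps$ is very large, we have no bound on the intermediate iterates, and the schedule is computed from $A$ beforehand. Three questions remain open: whether the factor $n^\eps$ can be removed, whether a subquadratic schedule can be numerically stable, and whether order $n^{3/2}$ steps are still necessary for approximate solution when the step sizes have unlimited precision.

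\end{document}
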